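# A short proof of the optimality of spatial weights matrix selection and averaging in multivariate spatial autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Fang, Zhu and Wang (2025) showed that a Mallows type criterion for the spatial weights matrix of a multivariate spatial autoregressive model gives asymptotically optimal selection, consistent selection and asymptotically optimal averaging. We derive all three results from one lemma with a short, self-contained proof. Each limiting smoother has bounded rank, so the noise enters through its projection on a subspace of bounded dimension. One moment bound for this projection and three deterministic inequalities replace the twenty-eight uniform estimates in the original optimality proofs. No concentration inequality for quadratic forms is needed. The argument uses $2G$ error moments where the original uses $4G$, with $G$ the integer that governs the number of candidates. It also weakens the rate conditions for consistency and for averaging.

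**Keywords:** Asymptotic optimality, Mallows criterion, Model averaging, Selection consistency, Spatial weights matrix

## 1. Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) describes dependence among regions or network nodes through a spatial weights matrix. Its multivariate version (MSAR) was studied by Yang and Lee (2017) using quasi-maximum likelihood and by Zhu et al. (2020) using least squares. In applications several weights matrices are usually plausible. Zhang and Yu (2018) chose among them, and averaged over them, with a criterion in the style of Mallows (1973). Yang et al. (2022) did the same for matrix exponential models.

Miao et al. (2025) treated the MSAR model. Their proofs follow Li (1987) and Wan et al. (2010). The loss and the criterion are expanded into linear and quadratic forms in the noise, and these forms are compared with their means by the inequalities of Whittle (1960). This takes fourteen uniform estimates for selection, fourteen more for averaging, and a separate argument for consistency.

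We know of no other proof of these theorems, and related analyses have different hypotheses. Zhang (2021) and Peng (2025) consider orthogonal projections. Bellec (2018) and Peng (2026) allow general nonrandom smoothers, but need Gaussian or sub-Gaussian noise. Jiang et al. (2025) cover SAR candidates in transfer learning, under a stronger restriction on the number of candidates.

This paper makes three contributions.

1. We prove the three theorems of Miao et al. (2025) from a single lemma. Because the smoothers have bounded rank, the quadratic forms they generate are negligible as they stand and never have to be centered. Each theorem follows from one choice of normalization in the lemma.
2. The proof needs less. It uses half as many moments, drops a growth condition from the consistency theorem, and drops a factor equal to the number of candidates from the averaging condition.
3. As a complement, not used in the main proof, we show when four moments suffice and that our moment order cannot be lowered in general.

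Several ingredients are borrowed. Controlling the noise by its projection on a model space is standard in Baraud (2000) and Birgé and Massart (2001). Bounding an affine error term at the vertices of the simplex is familiar from Juditsky and Nemirovski (2000). The final comparison of criterion and loss is that of Li (1987). Miao et al. (2025) already use the bounded rank for trace terms; here it controls the random terms as well.

Section 2 sets up the model, and Sections 3 and 4 state the selection and averaging results. Section 5 examines the moment condition and Section 6 concludes. The whole proof of the three theorems is in Appendices A–D.

## 2. Multivariate Spatial Autoregressive Model

The $n\times q$ response matrix $Y$ satisfies
$$Y=W^*YD+XB+E .$$
Here $W^*$ is a nonrandom, row-normalized $n\times n$ weights matrix with zero diagonal. The $n\times p$ matrix $X$ is nonrandom and has full column rank, and $D$ and $B$ are parameter matrices. The rows of $E$ are i.i.d. with mean zero and nonsingular covariance $\Sigma_e$. Both $p$ and $q$ are fixed, and limits are taken as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

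Put $y=\operatorname{vec}(Y)$, $\varepsilon=\operatorname{vec}(E)$, $\widetilde X=I_q\otimes X$ and $\Sigma=\Sigma_e\otimes I_n$. The matrix $S=I_{nq}-D^T\otimes W^*$ is assumed invertible, so that
$$y=\mu+e,\qquad \mu=S^{-1}\widetilde X\operatorname{vec}(B),\qquad e=S^{-1}\Sigma^{1/2}\eta ,$$
where $\eta=\Sigma^{-1/2}\varepsilon$ has mean zero and identity covariance. Let $\Omega=\operatorname{cov}(e)$.

The candidates are distinct weights matrices $W_1,\dots,W_K$, and $K$ may grow with $n$. Let $\widehat D_k$ be an estimator of $D$ computed under $W_k$, with nonrandom limit $D_k^*$. Miao et al. (2025) use the least squares estimator of Zhu et al. (2020), but its form is irrelevant below. With $P$ the orthogonal projection on the columns of $\widetilde X$, define
$$\widetilde P_k=(I_{nq}-\widehat D_k^T\otimes W_k)^{-1}P\,(I_{nq}-\widehat D_k^T\otimes W_k),\qquad \widetilde\mu_k=\widetilde P_ky .$$
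Let $\overline P_k$ be the same matrix with $D_k^*$ in place of $\widehat D_k$. Both matrices are similar to $P$, and hence
$$\operatorname{rank}\widetilde P_k=\operatorname{rank}\overline P_k=r:=pq . \tag{1}$$

## 3. Model Selection of Spatial Weights Matrix

The loss of candidate $k$ is $L_k=\|\widetilde\mu_k-\mu\|^2$. Its limiting risk is $R_k^*=\mathbb E\|\overline P_ky-\mu\|^2$. The selected index $\widehat k$ is any minimizer of
$$\widehat C_k=\|\widetilde\mu_k-y\|^2+2h_k,\qquad h_k=\operatorname{tr}(\widetilde P_k\widehat\Omega)+T_k ,$$
where $\widehat\Omega$ is a possibly inconsistent estimator of $\Omega$ and
$$T_k=\operatorname{tr}\left(\frac{\partial\operatorname{vec}(\widehat D_k)}{\partial y^T}\,(y^T\otimes\widehat\Omega)\,\frac{\partial\operatorname{vec}(\widetilde P_k)}{\partial\operatorname{vec}(\widehat D_k)^T}\right).$$
Only the size of $T_k$ will matter, so the first derivative may be approximated as in Miao et al. (2025). Set
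$$\xi_n=\min_kR_k^*,\qquad \delta_n=\max_k\|\widetilde P_k-\overline P_k\|,\qquad \tau_n=\max_k|T_k| .$$

Fix a positive integer $G$. The numbered conditions keep their labels from Miao et al. (2025).

- **(C1)** The coordinates of $\eta$ are independent.
- **(M)** $\max_i\mathbb E\eta_i^{2G}=O(1)$.
- **(C3)** $\sum_{k=1}^K(R_k^*)^{-G}=o(1)$.
- **(C4)** $\|\mu\|^2=O(n)$, $\|\Omega\|=O(1)$ and $\|\widehat\Omega\|=O_p(1)$.
- **(C6)** $\max_k\|D_k^{*T}\otimes W_k\|=O(1)$ and $\max_k\|(I_{nq}-D_k^{*T}\otimes W_k)^{-1}\|=O(1)$.
- **(C7)** $\tau_n=o_p(\xi_n)$.
- **(C8)** $\xi_n\to\infty$ and $n\delta_n=o_p(\xi_n)$.

Their design condition (C5) is not needed. The list also makes explicit two conventions of their paper.

First, they write $\lambda_{\max}$ where we write the spectral norm. Their proofs use $\|Av\|\le\lambda_{\max}(A)\|v\|$ for nonsymmetric $A$, so $\lambda_{\max}$ has to be read as the largest singular value.

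Second, they name no moment order. Moments are left to their condition (C2), which imports the regularity conditions of Zhu et al. (2020). Their proofs apply Whittle's inequality to $2G$-th moments of quadratic forms in $\eta$, and this requires $\max_i\mathbb E\eta_i^{4G}=O(1)$. We therefore regard that bound as one of their hypotheses, and we assume the weaker (M) in place of (C2). Section 5 describes what remains if only fourth moments are granted.

**Theorem 3.1.** *If (C1), (M), (C3), (C4) and (C6)–(C8) hold, then*
$$\frac{L_{\widehat k}}{\min_kL_k}\to_p1 .$$

This is Theorem 3.1 of Miao et al. (2025): the selected matrix does asymptotically as well as the best candidate. Appendix B deduces it from the lemma in Appendix A.

Now suppose that the true matrix is a candidate, say $W_1=W^*$, and that $K\ge2$. Let $\xi_n^*=\min_{k\ge2}R_k^*$. The rate conditions become the following.

- **(C9)** $\sum_{k=2}^K(R_k^*)^{-G}=o(1)$.
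- **(C10)** $\tau_n=o_p(\xi_n^*)$.
- **(C11′)** $n\delta_n=o_p(\xi_n^*)$.

The original (C11) also requires $n/\xi_n^{*2}\to0$, which we omit.

**Theorem 3.2.** *Let $W_1=W^*$ and $D_1^*=D$. If (C1), (M), (C4), (C6), (C9), (C10) and (C11′) hold, then*
$$\Pr(W_{\widehat k}=W^*)\to1 .$$

Appendix C gives the proof. The hypothesis $D_1^*=D$ says that $D$ is estimated consistently under the true matrix. Zhu et al. (2020) prove this for their least squares estimator under the conditions collected in (C2), and Miao et al. (2025) rely on the same fact. Their Theorem 3.2 is therefore a special case.

**Remark 1.** The proofs use only that the penalties $h_k$ are small relative to $\xi_n$ or $\xi_n^*$. Unbiasedness of the criterion plays no role, and the theorems also hold with $h_k=0$. This explains why an AIC type rule is consistent here: by (1) all candidates have the same bounded dimension, so the choice is decided by bias.

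## 4. Model Averaging of Spatial Weights Matrix

Let $\mathcal H=\{w\in[0,1]^K:\sum_kw_k=1\}$. For $w\in\mathcal H$ put $\widetilde\mu(w)=\sum_kw_k\widetilde\mu_k$ and $\overline P(w)=\sum_kw_k\overline P_k$, and define
$$L(w)=\|\widetilde\mu(w)-\mu\|^2,\qquad R^*(w)=\mathbb E\|\overline P(w)y-\mu\|^2,$$
$$\widehat C(w)=\|\widetilde\mu(w)-y\|^2+2\sum_kw_kh_k .$$
At the $k$-th vertex of $\mathcal H$ these equal $L_k$, $R_k^*$ and $\widehat C_k$. Let $\widehat w$ minimize $\widehat C$ over $\mathcal H$, and let $\widetilde\xi_n=\inf_{w\in\mathcal H}R^*(w)$. The rate conditions are now as follows.

- **(C12′)** $\widetilde\xi_n^{-2G}\sum_{k=1}^K(R_k^*)^G=o(1)$.
- **(C13)** $\tau_n=o_p(\widetilde\xi_n)$.
- **(C14)** $\widetilde\xi_n\to\infty$ and $n\delta_n=o_p(\widetilde\xi_n)$.

The original (C12) has an extra factor $K$ on the left. It comes from a union bound over pairs of candidates, which our proof does not need. For least squares candidates and $G=1$, Peng (2025) removed the same factor when optimality is measured by risk instead of loss.

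**Theorem 4.1.** *If (C1), (M), (C4), (C6), (C12′), (C13) and (C14) hold, then*
$$\frac{L(\widehat w)}{\inf_{w\in\mathcal H}L(w)}\to_p1 .$$

This contains Theorem 4.1 of Miao et al. (2025). It is proved in Appendix D.

**Remark 2.** If $K$ is bounded, each of (C3), (C9) and (C12′) implies its own version with $G=1$. For $G=1$, (C1) and (M) can be dropped from all three theorems. They serve only to bound $\mathbb EZ_k^{2G}$ in Appendix A, and $\mathbb EZ_k^2\le(2r+1)\|\Omega\|$ holds without them.

## 5. The Moment Condition

Suppose that only fourth moments are available. The original argument then applies for $G=1$, while ours applies for $G\le2$. The next result addresses larger $G$.

**Proposition 5.1.**

*(a) For every $G$, condition (M) may be replaced by $\max_i\mathbb E\eta_i^4=O(1)$ in Theorem 3.1 if $n/\xi_n^2\to0$, in Theorem 3.2 if $n/\xi_n^{*2}\to0$, and in Theorem 4.1 if $n^3/\widetilde\xi_n^4\to0$.*

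*(b) If $G\ge2$ and $2\le m<2G$, Theorem 3.1 becomes false when (M) is replaced by $\max_i\mathbb E|\eta_i|^m=O(1)$.*

Appendix E proves both parts. The extra condition in (a) for Theorem 3.2 is already part of the original (C11). Under (C8), the extra condition for Theorem 3.1 can fail only if $\delta_n=o_p(n^{-1/2})$ along a subsequence, that is, only if the smoothers converge faster than the parametric rate.

The example for (b) uses a constant $\widehat D_k$. It shows that $2G$ moments are needed by any proof of Theorem 3.1 that uses the estimator only through (C6)–(C8), as both the original proof and ours do. Beyond (a), we make no claim about whether special features of the least squares estimator would allow fewer moments.

## 6. Concluding Remarks

Optimal selection, consistent selection and optimal averaging in the MSAR model all follow from one approximation. The spatial structure enters that approximation only through the bounded rank and bounded norm of the smoothers, so it applies to other specifications with these two properties.

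As in Miao et al. (2025), the rates for $\delta_n$ and $\tau_n$ are assumed. Deriving them from primitive conditions when $K$ diverges is a separate problem, as is allowing $p$ or $q$ to grow.

## References

Baraud, Y. (2000). Model selection for regression on a fixed design. *Probability Theory and Related Fields* 117, 467–493.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30–59.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* 3, 203–268.

Cliff, A. D. and Ord, J. K. (1973). *Spatial Autocorrelation*. Pion, London.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* 52, 159–186.

Jiang, F., Li, W. and Zhang, X. (2025). Generalized optimal parameter-transfer learning through Mallows-type model averaging. arXiv:2507.14453.

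Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Annals of Statistics* 28, 681–712.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics* 15, 958–975.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15, 661–675.

Miao, X., Fang, F., Zhu, X. and Wang, H. (2025). Spatial weights matrix selection and model averaging for multivariate spatial autoregressive models. arXiv:2509.06005.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Wan, A. T. K., Zhang, X. and Zou, G. (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics* 156, 277–283.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

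Yang, K. and Lee, L.-F. (2017). Identification and QML estimation of multivariate and simultaneous equations spatial autoregressive models. *Journal of Econometrics* 196, 196–214.

Yang, Y., Doğan, O. and Taşpınar, S. (2022). Model selection and model averaging for matrix exponential spatial models. *Econometric Reviews* 41, 827–858.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory* 37, 388–407.

Zhang, X. and Yu, J. (2018). Spatial weights matrix selection and model averaging for spatial autoregressive models. *Journal of Econometrics* 203, 1–18.

Zhu, X., Huang, D., Pan, R. and Wang, H. (2020). Multivariate spatial autoregressive model for large scale social networks. *Journal of Econometrics* 215, 591–606.

## Appendices

### Appendix A. A uniform approximation

**Lemma A.1.** *Assume (C1), (M), (C4) and (C6). Let $\rho_1,\dots,\rho_K$ be nonrandom numbers, depending on $n$, with $0<\rho_k\le\max_jR_j^*$. Put $\rho_*=\min_k\rho_k$, $\rho(w)=\sum_kw_k\rho_k$ and $t_k=\rho_k/(R_k^*+\rho_k)^{1/2}$. If*
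$$\sum_kt_k^{-2G}=o(1)\qquad\text{and}\qquad n\delta_n+\tau_n=o_p(\rho_*), \tag{A1}$$
*then*
$$\gamma_n:=\sup_{w\in\mathcal H}\frac{|L(w)-R^*(w)|+\big|\widehat C(w)-\|e\|^2-L(w)\big|}{R^*(w)+\rho(w)}=o_p(1).$$

*Proof.* By (C6), $\max_k\|\overline P_k\|\le\Lambda$ for a constant $\Lambda$. By (C4), $\mathbb E\|e\|^2$ and $\mathbb E\|y\|^2$ are $O(n)$, and hence so are $\max_kR_k^*$ and $\rho_*$. Since $t_k^2\le\rho_k$, (A1) gives $\rho_*\to\infty$. Since $\rho_*=O(n)$, it also gives $\delta_n=o_p(1)$.

*Step 1: the projected noise.* Let $V_k$ be the span of $\mu$ and the columns of $\overline P_k$ and $\overline P_k^T$. This subspace is nonrandom, and by (1) its dimension is at most $d=2r+1$. Let $\Pi_k$ be the orthogonal projection on $V_k$, and put $Z_k=\|\Pi_ke\|$. In an orthonormal basis of $V_k$, $Z_k^2$ is a sum of at most $d$ squares $(v^Te)^2=(a^T\eta)^2$, where $\|a\|^2=v^T\Omega v\le\|\Omega\|$.

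We recall the proof of the classical moment bound for such a linear form. Expand $\mathbb E(a^T\eta)^{2G}$ and group the terms by the partition of the $2G$ factors into blocks with equal indices. A partition with a singleton block contributes zero, by (C1). By Hölder's inequality, one with block sizes $m_1,\dots,m_l\ge2$ contributes at most
$$\kappa\prod_{j=1}^l\sum_i|a_i|^{m_j}\le\kappa\|a\|^{2G},\qquad\text{where }\kappa=\max_i\mathbb E\eta_i^{2G}.$$
The number of partitions depends only on $G$, and $d$ is fixed, so $\max_k\mathbb EZ_k^{2G}=O(1)$. Thus $\mathbb E\max_k(Z_k/t_k)^{2G}\le O(1)\sum_kt_k^{-2G}\to0$, which gives
$$\zeta_n:=\max_kZ_k/t_k=o_p(1). \tag{A2}$$
By the definition of $t_k$, for every $k$,
$$Z_k^2\le\zeta_n^2\rho_k,\qquad Z_k(R_k^*)^{1/2}\le\zeta_n\rho_k. \tag{A3}$$

*Step 2: one candidate.* Write $\widetilde\mu_k-\mu=b_k+u_k$, where
$$b_k=\overline P_k\mu-\mu,\qquad u_k=\overline P_ke+(\widetilde P_k-\overline P_k)y .$$
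We have $b_k\in V_k$, $\|b_k\|^2\le R_k^*$ and $\overline P_k=\Pi_k\overline P_k\Pi_k$. Together with $|\operatorname{tr}A|\le\operatorname{rank}(A)\|A\|$, these facts give
$$\begin{aligned}
\|u_k\|^2&\le2\Lambda^2Z_k^2+2\delta_n^2\|y\|^2,\\
|e^T(b_k+u_k)|&\le Z_k(R_k^*)^{1/2}+\Lambda Z_k^2+\delta_n\|e\|\|y\|,\\
|h_k|&\le r(\Lambda+\delta_n)\|\widehat\Omega\|+\tau_n .
\end{aligned}$$
The terms containing $Z_k$ are bounded by (A3). The other terms do not depend on $k$, and they are $o_p(\rho_*)$ by (A1) and the first paragraph. So there is a single $\alpha_n=o_p(1)$ such that all three left sides are at most $\alpha_n\rho_k$ for every $k$.

*Step 3: averaging.* Expanding $\|\widetilde\mu(w)-\mu-e\|^2$ gives
$$\big|\widehat C(w)-\|e\|^2-L(w)\big|=2\Big|\sum_kw_k\{h_k-e^T(b_k+u_k)\}\Big|\le4\alpha_n\rho(w).$$
Put $b=\sum_kw_kb_k$ and $u=\sum_kw_ku_k$. Then $L(w)=\|b+u\|^2$ and $R^*(w)=\|b\|^2+\mathbb E\|\overline P(w)e\|^2$. By convexity,
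$$\|u\|^2\le\alpha_n\rho(w),\qquad \mathbb E\|\overline P(w)e\|^2\le\max_k\operatorname{tr}(\overline P_k\Omega\overline P_k^T)\le r\Lambda^2\|\Omega\| . \tag{A4}$$
Therefore, uniformly in $w$,
$$|L(w)-R^*(w)|\le2\|b\|\|u\|+\|u\|^2+O(1)\le(\alpha_n^{1/2}+\alpha_n)\{R^*(w)+\rho(w)\}+O(1).$$
Since $\rho(w)\ge\rho_*\to\infty$, the lemma follows. $\square$

### Appendix B. Proof of Theorem 3.1

Take $\rho_k=R_k^*$. Then $t_k^2=R_k^*/2$ and $\rho_*=\xi_n$, so (A1) follows from (C3), (C7) and (C8).

By Lemma A.1, the event $\gamma_n<1/4$ has probability tending to one. On this event, every $w$ with $\rho(w)\le R^*(w)$ satisfies
$$L(w)\ge(1-2\gamma_n)R^*(w)>0,\qquad \big|\widehat C(w)-\|e\|^2-L(w)\big|\le2\gamma_nR^*(w),$$
and hence
$$(1-4\gamma_n)L(w)\le(1-2\gamma_n)\{\widehat C(w)-\|e\|^2\}\le L(w). \tag{B1}$$
Every vertex of $\mathcal H$ is such a $w$, and $\widehat k$ minimizes the middle expression over the vertices. Thus $(1-4\gamma_n)L_{\widehat k}\le\min_kL_k\le L_{\widehat k}$. $\square$

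### Appendix C. Proof of Theorem 3.2

Since $D_1^*=D$ and $W_1=W^*$, we have $\overline P_1\mu=S^{-1}PS\mu=\mu$. Hence $R_1^*=\operatorname{tr}(\overline P_1\Omega\overline P_1^T)=O(1)$, as in (A4). By (C9), $\xi_n^*\to\infty$.

Take $\rho_1=\xi_n^*$ and $\rho_k=R_k^*$ for $k\ge2$. Then $\rho_*=\xi_n^*$, $t_1^2\ge\xi_n^*/2$ for large $n$, and $t_k^2=R_k^*/2$ for $k\ge2$. So (A1) follows from (C9), (C10) and (C11′). On the event $\gamma_n<1/4$, Lemma A.1 at the vertices gives
$$\widehat C_1-\|e\|^2\le R_1^*+\tfrac14(R_1^*+\xi_n^*),\qquad \widehat C_k-\|e\|^2\ge\tfrac12R_k^*\ge\tfrac12\xi_n^*\quad(k\ge2).$$
For large $n$ these inequalities force $\widehat k=1$. $\square$

### Appendix D. Proof of Theorem 4.1

Take $\rho_k=\widetilde\xi_n$ for all $k$. Since $\widetilde\xi_n\le R_k^*$, we have $t_k^{-2}\le2R_k^*/\widetilde\xi_n^2$. So (A1) follows from (C12′), (C13) and (C14). Now $\rho(w)\le R^*(w)$ on all of $\mathcal H$, so (B1) holds throughout $\mathcal H$ on the event $\gamma_n<1/4$. Thus $(1-4\gamma_n)L(\widehat w)\le\inf_wL(w)\le L(\widehat w)$. $\square$

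### Appendix E. Proof of Proposition 5.1

*Part (a).* Condition (M) was used only to obtain (A2). Let $t_*=\min_kt_k$. In each of the three cases, the added condition and the bounds on $t_k$ in Appendices B–D give $n/t_*^4\to0$. For Theorem 4.1 this also uses $\max_kR_k^*=O(n)$.

We recover (A2) by a stopping argument in the manner of Hoffmann-Jørgensen (1974). Let $\|a\|\le1$, $z>0$ and $U_j=\sum_{i\le j}a_i\eta_i$. Put $\sigma_0=0$. Let $\sigma_{l+1}$ be the first $j>\sigma_l$ with $|U_j-U_{\sigma_l}|>z$, or $\infty$ if there is none.

Kolmogorov's maximal inequality gives $\Pr(\max_{i>j}|U_i-U_j|>z)\le z^{-2}$, and this event is independent of $\{\sigma_l=j\}$. By induction, $\Pr(\sigma_G<\infty)\le z^{-2G}$. If $\sigma_G=\infty$ and all $|\eta_i|\le z$, the walk splits into at most $G$ stretches, each with displacement at most $2z$. Hence
$$\Pr\big(|a^T\eta|>2Gz,\ \max_i|\eta_i|\le z\big)\le z^{-2G}.$$

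Fix $\theta>0$. Apply this bound with $z=\theta t_k$ to the at most $d$ linear forms that make up $Z_k$, each divided by $\|\Omega\|^{1/2}$. Bounding $\Pr(\max_i|\eta_i|>\theta t_*)$ by fourth moments, we obtain
$$\Pr\big\{\zeta_n>2G(d\|\Omega\|)^{1/2}\theta\big\}\le\frac{nq\max_i\mathbb E\eta_i^4}{(\theta t_*)^4}+d\sum_k(\theta t_k)^{-2G}\to0 .$$
This proves (A2).

*Part (b).* Choose $m<\nu<2G$ and $1/(2G)<s<1/\nu$. Let the $\varepsilon_i$ be i.i.d. and symmetric, with $\Pr(|\varepsilon_i|>t)=t^{-\nu}$ for $t\ge1$. Their $m$-th moment is finite. Write $\iota_j$ for the $j$-th coordinate vector. Take $p=q=1$, $D=0$, $B=1$ and $X=x=\sqrt n(\iota_1+\iota_2)$. Then $\mu=x$ and $e=\varepsilon$.

Index the candidates by $k=3,\dots,n$, and put $c_3=n^s$ and $c_k=2n^s$ for $k>3$. The matrix $W_k$ interchanges units 1 and 2 and cyclically permutes the units outside $\{1,2,k\}$. Its $k$-th row puts weight $2c_k/\sqrt n$ on unit 1 and the remaining weight on one unit outside $\{1,2,k\}$. Since $s<1/2$, this is a weights matrix for large $n$, and $\|W_k\|\le\sqrt2$.

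Let $\widehat D_k=D_k^*=1/2$ and $\widehat\Omega=I_n$. Then (C1), (C4) and (C6) hold, and $\delta_n=\tau_n=0$. From $W_kx=x+2c_k\iota_k$, $W_k\iota_k=0$ and $x^TW_k=x^T$ we get
$$\widetilde P_k=\frac{(x+c_k\iota_k)x^T}{2n}.$$
Put $g=x^Ty/(2n)=1+O_p(n^{-1/2})$. Then
$$L_k=2n(g-1)^2+g^2c_k^2,\qquad \widehat C_k=\|gx-y\|^2+2+gc_k(gc_k-2\varepsilon_k).$$
In particular $R_k^*\ge n^{2s}$ and $\sum_k(R_k^*)^{-G}\le n^{1-2Gs}\to0$, so (C3), (C7) and (C8) hold.

With probability tending to one, the last term of $\widehat C_k$ is positive for $k=3$. Also $n\Pr(\varepsilon_1>2n^s)\to\infty$, because $s\nu<1$. So with probability tending to one some $k>3$ has $\varepsilon_k>c_k$, and for that $k$ the last term is negative. Hence $\Pr(\widehat k>3)\to1$ and $L_{\widehat k}/\min_kL_k\to_p4$. $\square$
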